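# ON EVERY POLYTOPE, MOST CENTRAL PATHS HAVE POLYNOMIAL TOTAL CURVATURE

Claude

*Autonomous unpublished manuscript*

The central paths of a compact polytope are the orbits of the Newton vector field of its logarithmic barrier. Some of them may have exponentially large total curvature. We prove that such orbits are rare on every polytope. Measure a set of orbits by the normalized solid angle it occupies at the analytic center, in the Hessian metric of the barrier. If the polytope is given by $m$ inequalities then, for any fixed Euclidean structure, the orbits outside a set of measure $\varepsilon$ have total curvature $O(m^{5/2}\log^2(m/\varepsilon))$. The bound involves no genericity hypothesis and no condition number. It follows from a Bézout inequality for typical orbits. A planar example has mean total curvature of order at least $\sqrt m$.

*Keywords*: Linear programming; central path; Newton vector field; total curvature; Remez inequality.

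## 1. Introduction

This paper is about the total curvature of the central paths of one fixed polytope, as the objective varies. Dedieu and Shub [2005] treated these paths together, as the orbits of a single flow. The way that flow follows the faces led them to conjecture that every orbit has total curvature $O(n)$, where $n$ is the dimension. Deza *et al.* [2008, 2009] disproved this and proposed the bound $O(m)$, where $m$ is the number of inequalities. That is false too: Allamigeon *et al.* [2018] found programs with $m=3r+1$ and total curvature $\Omega(2^r)$. In the positive direction, the total curvature is at most $2\pi n$ on average over the bounded cells of a generic hyperplane arrangement [Dedieu *et al.*, 2005]; see also [De Loera *et al.*, 2012]. This is an average over polytopes, and for a given polytope it yields only an exponential bound.

These results leave open a basic question about the flow. Can a polytope have most of its orbits exponentially curved, or is exponential curvature always confined to exceptional orbits? We prove that it is always exceptional.

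All orbits leave the analytic center, where the Hessian of the barrier defines a round sphere of directions. This gives an affinely invariant probability measure on the orbits. We prove in Theorem 6.1 that for every compact polytope, every description of it by $m$ strictly feasible inequalities and every fixed Euclidean structure, the total curvature is at most
$$C\,m^{5/2}\log^2(m/\varepsilon)$$
outside a set of orbits of measure $\varepsilon$. Here $C$ is an absolute constant. The data are arbitrary real numbers, and degenerate vertices and redundant inequalities are allowed. In particular the mean total curvature is $O(m^{5/2}\log^2m)$. On the polytopes of Allamigeon *et al.*, the orbits of curvature $\Omega(2^r)$ have measure doubly exponentially small in $r$.

Corollary 6.1 gives polynomial bounds for the orbit through a uniformly random point of the polytope. It does the same for any objective after a random perturbation, which may be exponentially small in the Hessian norm. Theorem 6.2 treats all Euclidean structures at once: most orbits split into polynomially many arcs, each of total curvature at most $\pi(n-1)$ in every one of them. Section 7 shows that the mean can be of order at least $\sqrt m$ when $n=2$, so a power of $m$ is unavoidable. We do not determine the best exponent, and whether the mean is $O(m)$ remains open.

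The proof starts from a formula of Dedieu and Shub. A central path is in general an arc of an algebraic curve of exponential degree, but their formula shows that the vector field has degree only $O(m)$. So the points where the velocity is orthogonal to a given vector lie on a hypersurface of degree $O(m)$ which is *the same for all orbits*. Theorem 5.1 says that most orbits meet a given hypersurface of degree $d$ only $O(d\,m^{3/2}\log^2m)$ times.

Several ingredients have precedents. The division of a central path into short curved pieces and long straight ones is due to Vavasis and Ye [1996]. It was developed in [Monteiro & Tsuchiya, 2008] and [Allamigeon *et al.*, 2022]. Those papers bound iteration counts or a different curvature integral, in terms of quantities that depend on the data. The smoothed analysis of Dunagan *et al.* [2011] perturbs the constraints as well as the objective. Kelner and Spielman [2006] use random objectives on a rounded polytope with perturbed right-hand sides for the simplex method. Counting zeros through complex growth is classical; see [Ilyashenko & Yakovenko, 1996]. Brudnyi [2001] combined it with Remez-type inequalities to treat typical members of an analytic family. For all trajectories of a polynomial vector field, Novikov and Yakovenko [1999] give intersection bounds that are far from polynomial in the dimension. Our task is to obtain estimates that are uniform over all polytopes and over the whole infinite time interval.

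## 2. The Orbits of the Newton Vector Field Carry a Natural Measure

Let
$$\mathcal P=\{x\in\mathbb R^n: s_i(x)=A_ix-b_i\ge0,\ 1\le i\le m\}$$
be compact, and suppose that all the $s_i$ are positive at some point. These are our only hypotheses. They imply $m\ge n+1\ge2$. The letter $C$ denotes positive absolute constants, which may change from line to line. We write $\mathbf 1=(1,\dots,1)^T$. Products and quotients of vectors in $\mathbb C^m$ are taken coordinatewise.

For $x\in\operatorname{Int}\mathcal P$ put
$$B_x=\operatorname{Diag}(s(x))^{-1}A,\qquad g(x)=B_x^T\mathbf 1,\qquad H(x)=B_x^TB_x,\qquad N(x)=H(x)^{-1}g(x).$$
Thus $g$ is the gradient of $\sum\log s_i$, its derivative is $-H$, and $N$ is the Newton vector field. The map $g$ is an analytic diffeomorphism from $\operatorname{Int}\mathcal P$ onto $\mathbb R^n$. The central path for minimizing $\langle c,x\rangle$ is
$$\gamma_c(t)=g^{-1}(tc),\qquad t>0.$$
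It satisfies $t\gamma_c'(t)=-N(\gamma_c(t))$ and starts at the analytic center $x_{\mathcal P}=g^{-1}(0)$. See [Bayer & Lagarias, 1989] or [Dedieu & Shub, 2005, Sec. 2].

**Proposition 2.1** [Dedieu & Shub, 2005, Proposition 3.1]. *On $\operatorname{Int}\mathcal P$ we have $N=V/\Delta$, where*
$$\Delta=\sum_I(\det A_I)^2\prod_{l\notin I}s_l^2>0,\qquad V=\sum_I(x-A_I^{-1}b_I)(\det A_I)^2\prod_{l\notin I}s_l^2,$$
*and $I$ runs over the sets of $n$ linearly independent rows. In particular $V$ is a polynomial vector field of degree less than $2m$.*

**Definition 2.1.** We denote by $\mathbb P$ the law of the orbit $\gamma_c$ when $c$ is a centered Gaussian vector with covariance $H(x_{\mathcal P})$.

Equivalently, the initial direction of the orbit is uniform for the inner product $H(x_{\mathcal P})$. Affine changes of coordinates and positive rescalings of the inequalities preserve both the orbits and $\mathbb P$. So in Secs. 2–6 we assume
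$$x_{\mathcal P}=0,\qquad s(x)=\mathbf 1+Ax,\qquad A^T\mathbf 1=0,\qquad A^TA=\mathrm{Id}.$$
Then $\mathbb P$ is the uniform probability on the sphere $|c|=1$. The norm $|\cdot|$ of these coordinates need not be the one in which curvature is measured.

We have $|A_i|\le1$ and $\sum s_i=m$. Hence $\mathcal P$ contains the unit ball, and on $\operatorname{Int}\mathcal P$
$$|x|\le m,\qquad H(x)\succeq m^{-2}\,\mathrm{Id},\qquad \sum_i\frac1{s_i(x)}=m-\langle g(x),x\rangle\le m(1+|g(x)|).\tag{1}$$

Let $\nu$ be the image of $\mathbb P\times dt/t$ under $(c,t)\mapsto\gamma_c(t)$. The $\nu$-measure of a set is the mean logarithmic time that an orbit spends in it. By polar coordinates, $\nu$ has Lebesgue density
$$\varrho(x)=\text{const}\cdot\det H(x)\,|g(x)|^{-n}.\tag{2}$$

We use the local norm $\|u\|_x=|B_xu|$, for real or complex $u$. Let $\Pi=\Pi_x$ be the orthogonal projection onto the image of $B_x$, and put
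$$p=\Pi\mathbf 1=B_xN(x),\qquad q=\mathbf 1-p,\qquad \sigma_i=\Pi_{ii}.$$
The $i$th column of $\Pi$ has norm $\sqrt{\sigma_i}\le1$, and $\sum\sigma_i=n$. Therefore
$$|p|,|q|\le\sqrt m,\qquad |p_i|\le\sqrt{m\sigma_i},\qquad |\Pi w|\le\sum_i\sqrt{\sigma_i}\,|w_i|\quad(w\in\mathbb C^m).\tag{3}$$

**Definition 2.2.** The *radial defect* at $x$ is the Frobenius norm
$$\omega(x)=\|\Pi\operatorname{Diag}(q)\|_F=\Big(\sum_i\sigma_iq_i^2\Big)^{1/2}.$$

Differentiating $N$ gives $B_x\,DN(x)=(\mathrm{Id}-2\Pi\operatorname{Diag}(q))B_x$. So where $\omega$ is small, $N$ is close to first order to a radial field $x-v$. This explains the name.

**Lemma 2.1.** *Let $x\in\operatorname{Int}\mathcal P$, let $z$ be real, and suppose $\|z-x\|_x\le r\le1/4$. Then $z\in\operatorname{Int}\mathcal P$ and*
$$\frac{\|u\|_x}{1+r}\le\|u\|_z\le\frac{\|u\|_x}{1-r},\qquad |g(z)-g(x)|\le2rm(1+|g(x)|),\qquad|\omega(z)-\omega(x)|\le4r\sqrt m.$$

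*Proof.* We have $s(z)=s(x)(\mathbf 1+h)$ with $h=B_x(z-x)$ and $|h_i|\le r$. Thus $B_z=\operatorname{Diag}(\mathbf 1+h)^{-1}B_x$, which gives the first inequality. The second follows from (1).

The images of $B_x$ and $B_z$ have the same dimension, and each unit vector of the first is within $2r$ of the second. Hence $\|\Pi_z-\Pi_x\|\le2r$ in operator norm, and $|q(z)-q(x)|\le2r\sqrt m$. Finally
$$|\omega(z)-\omega(x)|\le\|\Pi_z-\Pi_x\|\,|q(z)|+|q(z)-q(x)|\le4r\sqrt m.\qquad\blacksquare$$

## 3. Extension to Discs and Annuli

In this section $|c|=1$ and $\gamma=\gamma_c$. We continue $\gamma$ to complex time. This is always possible on a small disc.

**Lemma 3.1.** *Let $t\ge0$ and $x=\gamma(t)$. Put $a=\sqrt m/t$ if $t>0$, and $a=1$ if $t=0$. Then $\gamma$ extends holomorphically to the disc $a|t'-t|<1/8$, and there*
$$\|\gamma(t')-x\|_x\le2a|t'-t|.$$

*Proof.* Put $h=B_x(z-x)$ and $\phi(h)=h^2/(\mathbf 1+h)$. Then
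$$g(z)=B_x^T\frac{\mathbf 1}{\mathbf 1+h}=g(x)-B_x^Th+B_x^T\phi(h).$$
So $g(z)=t'c$ is equivalent to
$$h=-(t'-t)B_xH(x)^{-1}c+\Pi\phi(h).$$
The vector $B_xH(x)^{-1}c$ equals $p/t$ if $t>0$ and $Ac$ if $t=0$. In both cases its norm is at most $a$.

On the ball $|h|\le1/4$ we have $|\phi(h)|\le|h|/3$, and $\phi$ has Lipschitz constant at most $(4/3)^2-1<1$. The right-hand side is therefore a contraction of this ball in the complexified image of $B_x$. Its fixed point is holomorphic in $t'$ and satisfies $|h|\le a|t'-t|+|h|/3$. For real $t'$ it is real and gives an interior point, which must be $g^{-1}(t'c)$. $\blacksquare$

Where the radial defect is small, the path can be continued all the way around the origin. We fix
$$\alpha=\frac1{400m},\qquad\omega_0=\alpha^2.$$

**Lemma 3.2.** *Let $t>0$ and $x=\gamma(t)$, and suppose $\omega(x)\le\omega_0$. Then $\zeta\mapsto\gamma(\zeta t)$ extends to a single-valued holomorphic function on the annulus $1/4<|\zeta|<4$, and there*
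$$\|\gamma(\zeta t)-x\|_x\le6\sqrt m.$$

*Proof.* We seek a solution of $g(z)=\zeta g(x)$ in the form
$$z=x-N(x)+\frac{N(x)+u}{\zeta}.$$
Put $h=B_xu$ and $w=p+\zeta q$. Then $s(z)/s(x)=(w+h)/\zeta$, and the equation becomes
$$h=\Pi\psi(h),\qquad\psi_i(h_i)=\frac1{w_i+h_i}-1+h_i.$$
We study it on the ball $|h|\le1/20$ in the complexified image of $B_x$. There are two kinds of indices.

If $|q_i|\le\alpha$, then $|w_i-1|=|\zeta-1||q_i|\le5\alpha$. Hence $|\psi_i(0)|\le6\alpha$ and $|\psi_i'|=|1-(w_i+h_i)^{-2}|\le1/4$.

If $|q_i|>\alpha$, then $\sqrt{\sigma_i}\le\omega_0/\alpha=\alpha$, so $|p_i|\le1/400$ by (3). Since $w_i=\zeta+(1-\zeta)p_i$, we get $|w_i|\ge1/5$ and $|w_i+h_i|\ge1/6$. Hence $|\psi_i(0)|\le6$ and $|\psi_i'|\le37$.

By the last inequality in (3), $|\Pi\psi(0)|\le6m\alpha<1/40$. Using $\|\Pi\|=1$ for the first kind of indices and (3) for the second, $\Pi\psi$ has Lipschitz constant at most $1/4+37m\alpha<1/2$. So $\Pi\psi$ is a contraction of the ball for every $\zeta$ in the annulus, and its unique fixed point is holomorphic in $\zeta$.

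At $\zeta=1$ the fixed point is $0$. Thus $z=\gamma(\zeta t)$ for real $\zeta$ near $1$, and by analyticity for all $\zeta\in(1/4,4)$. Finally $\|z-x\|_x=|(p+h)/\zeta-p|\le6\sqrt m$. $\blacksquare$

## 4. Most Orbits Are Nearly Radial Except for a Short Time

Let $T(c)$ be the number of integers $k$ such that $[e^k,e^{k+1}]$ contains a time $t\ge1/64$ with $\omega(\gamma_c(t))\ge\omega_0/4$. These times can be arbitrarily late, because $\mathcal P$ may have arbitrarily small features. We bound only the number of intervals that contain them.

**Proposition 4.1.** *For every $L\ge0$,*
$$\mathbb P\{T(c)>C(m\log m+L)\}\le e^{-L}.$$

*Proof.* Fix a unit vector $c$. Write $s(t)=s(\gamma_c(t))$ and $y(t)=\mathbf 1/(t\,s(t))$, so that $A^Ty(t)=c$. For $t'\ge t$ the vectors $s(t')-s(t)$ and $y(t')-y(t)$ are orthogonal. This gives the familiar near-monotonicity of the central path:
$$\sum_i\frac{s_i(t')}{s_i(t)}+\sum_i\frac{y_i(t')}{y_i(t)}=m\Big(1+\frac t{t'}\Big)\le2m.\tag{4}$$
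Also $y_i(t)\le2m$ for $t\ge1$, by (1).

*Step 1: a large defect singles out a constraint.* Let $v$ be a limit point of $\gamma_c(t)$ as $t\to\infty$, and put $\tau_i(t)=s_i(v)/s_i(t)$. By (4),
$$0\le\tau_i(t)\le2m,\qquad\tau_i(t')\ge\frac{\tau_i(t)}{2m}\quad(t'\ge t).\tag{5}$$
At $x=\gamma_c(t)$ we have $\mathbf 1-\tau=B_x(x-v)$, so $q=\tau-\Pi\tau$. By (3),
$$\omega\le\sum_i\sqrt{\sigma_i}\,\tau_i+|\Pi\tau|\le2\sum_i\sqrt{\sigma_i}\,\tau_i.$$
Put $\delta=\omega_0/(16m^2)$. If $\omega(\gamma_c(t))\ge\omega_0/4$, it follows that some index $i$ satisfies
$$\tau_i(t)\ge\delta\quad\text{and}\quad\sigma_i(t)\ge\delta^2.\tag{6}$$

*Step 2: a monotone determinant.* For $t\ge1$ put
$$\hat y_i(t)=\sup_{t'\ge t}y_i(t'),\qquad G(t)=\sum_i\hat y_i(t)^2A_i^TA_i.$$
By (4), $y_i\le\hat y_i\le2my_i$. The matrix $G(t)$ is nonincreasing in $t$, and $\det G(1)\le(2m)^{2n}$. Let $t_i$ be the first time $t\ge1$ with $\tau_i(t)\ge\delta$, if there is one. Put $\Gamma=256m^8/\delta^4$, so that $1\le\log\Gamma\le C\log m$.

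Suppose that (6) holds at a time $t\ge\Gamma t_i$. By (5),
$$\theta:=\frac{\hat y_i(t/\Gamma)}{\hat y_i(t)}\ge\frac{y_i(t/\Gamma)}{2m\,y_i(t)}=\frac{\Gamma\,\tau_i(t/\Gamma)}{2m\,\tau_i(t)}\ge\frac{\Gamma\delta}{8m^3}.$$
Since $\sigma_i=y_i^2A_i\big(\sum_jy_j^2A_j^TA_j\big)^{-1}A_i^T$, the number $\hat\sigma=\hat y_i(t)^2A_iG(t)^{-1}A_i^T$ lies between $\delta^2/(4m^2)$ and $1$. Moreover
$$G(t/\Gamma)\succeq G(t)+(\theta^2-1)\hat y_i(t)^2A_i^TA_i.$$
Taking determinants,
$$\frac{\det G(t/\Gamma)}{\det G(t)}\ge1+(\theta^2-1)\hat\sigma\ge\theta^2\hat\sigma\ge\Gamma.\tag{7}$$

So a time $t\ge1$ with defect at least $\omega_0/4$ either lies in one of at most $m$ intervals $[t_i,\Gamma t_i]$, or satisfies $t\ge\Gamma$ and (7). If $[\Gamma^k,\Gamma^{k+1})$ contains a time of the second kind, then $\det G(\Gamma^{k-1})\ge\Gamma\det G(\Gamma^{k+1})$. This happens for at most $2\log(\det G(1)/\det G(\infty))/\log\Gamma$ values of $k$. Consequently
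$$T(c)\le Cm\log m+C\log\frac{(2m)^{2n}}{\det G(\infty)}.\tag{8}$$

*Step 3: the final determinant is rarely small.* Put $\bar y_i=\lim_{t\to\infty}\hat y_i(t)\le2m$. A limit point $y^*$ of $y(t)$ satisfies $0\le y^*\le\bar y$ and $A^Ty^*=c$. If $\det G(\infty)=0$, then $c$ lies in a proper subspace spanned by rows of $A$. This event has measure zero.

Suppose now that $0<\det G(\infty)\le\beta^4$. Choose a set $I$ of $n$ rows maximizing $|\det A_I|\prod_{i\in I}\bar y_i$. By the Cauchy–Binet formula the maximum is positive and at most $\beta^2$. By Cramer's rule each $\bar y_jA_j$ is a combination of the $\bar y_iA_i$, $i\in I$, with coefficients in $[-1,1]$. Hence $c=A_I^Tz$ with $|z_i|\le m\bar y_i$, and the whole segment $[0,c]$ lies in
$$\Big\{A_I^Tz:\ |z_i|\le2m^2,\ \ |\det A_I|\prod_{i\in I}|z_i|\le m^n\beta^2\Big\}.$$
The volume of this set is at most
$$|\det A_I|\int_{[-2m^2,2m^2]^n}\Big(\frac{m^n\beta^2}{|\det A_I|\prod|z_i|}\Big)^{1/2}dz\le m^{Cn}\beta,$$
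because $|\det A_I|\le1$. There are at most $m^n$ sets $I$, and the unit ball has volume at least $n^{-n/2}$. Therefore
$$\mathbb P\{\det G(\infty)\le\beta^4\}\le m^{Cn}\beta.$$
Take $\beta=m^{-Cn}e^{-L}$ and use (8) and $n<m$. $\blacksquare$

## 5. Intersections with Algebraic Hypersurfaces

Let $F$ be a nonzero real polynomial on $\mathbb R^n$ of degree at most $d$, where $d\ge1$. We use two classical inequalities. The first is Bernstein's: a polynomial $f$ of degree at most $d$ in one variable satisfies
$$|f(\zeta)|\le(2|\zeta|+1)^d\max_{[-1,1]}|f|\qquad(\zeta\in\mathbb C).\tag{9}$$
The second is the Remez inequality of Brudnyi and Ganzburg [1973]: if $E\subset\mathbb R^n$ is a convex body and $S\subset E$ has positive volume, then
$$\max_E|F|\le\Big(\frac{4n\operatorname{vol}E}{\operatorname{vol}S}\Big)^d\sup_S|F|.\tag{10}$$

Put
$$M(x)=\max\{|F(w)|:w\in\mathbb C^n,\ \|w-x\|_x\le10\sqrt m\}.$$
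For $0<\lambda<1$, call $x$ *bad* if $|F(x)|<\lambda^dM(x)$, and *good* otherwise. Let $\mathcal B$ be the set of bad points, and put
$$U=\{x\in\operatorname{Int}\mathcal P:|g(x)|\ge1/32,\ \omega(x)\ge\omega_0/2\},\qquad r=\frac{\omega_0}{16m}.$$

**Lemma 5.1.** $\nu(U\cap\mathcal B)\le m^C\lambda$.

*Proof.* Let $E_z$ be the real ellipsoid $\{x:\|x-z\|_z\le r\}$. We first bound the proportion of bad points in it.

Let $x\in E_z$ and $\|w-x\|_x\le10\sqrt m$. By Lemma 2.1, $w=z+u+iu'$, where $u,u'$ are real and have $z$-norm at most $R=11\sqrt m$. The polynomial
$$(a,a')\mapsto F\Big(z+\frac r{2R}(au+a'u')\Big)$$
is bounded by $\max_{E_z}|F|$ on $[-1,1]^2$. Applying (9) in each variable gives
$$M(x)\le(4R/r+1)^{2d}\max_{E_z}|F|\le m^{Cd}\max_{E_z}|F|.$$
Now (10), with $S=E_z\cap\mathcal B$, yields
$$\operatorname{vol}(E_z\cap\mathcal B)\le m^C\lambda\operatorname{vol}E_z.\tag{11}$$

Next let $U^+=\{|g|\ge1/64,\ \omega\ge\omega_0/4\}$. Its $\nu$-measure is at most the mean of $T$, so $\nu(U^+)\le Cm\log m$ by Proposition 4.1.

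Let $x\in U$, and let $z$ belong to $E'_x=\{z:\|z-x\|_x\le(1-r)r\}$. Lemma 2.1 gives $x\in E_z$, $|\omega(z)-\omega(x)|\le\omega_0/4$ and $|g(z)-g(x)|\le66rm|g(x)|$. In particular $z\in U^+$. Since $rmn<10^{-6}$, the same lemma and (2) give $\varrho(z)\ge\varrho(x)/2$ and $\operatorname{vol}E_z\le2\operatorname{vol}E'_x$. Therefore
$$\varrho(x)\le4\int_{U^+}\frac{1_{E_z}(x)}{\operatorname{vol}E_z}\,\varrho(z)\,dz.$$
Integrate over $x\in U\cap\mathcal B$, exchange the integrals and apply (11). We obtain $\nu(U\cap\mathcal B)\le4m^C\lambda\,\nu(U^+)$. $\blacksquare$

We can now prove the Bézout inequality. Let $Z_F(c)$ be the number of zeros of $F(\gamma_c(t))$ in $0<t<\infty$, counted with multiplicity. It is infinite if the function vanishes identically.

**Theorem 5.1.** *For every nonzero real polynomial $F$ of degree at most $d$, $d\ge1$, and every $0<\varepsilon<1$,*
$$\mathbb P\{Z_F(c)>C\,d\,m^{3/2}\log^2(m/\varepsilon)\}\le\varepsilon.$$

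*Proof.* Take $\lambda=\varepsilon m^{-C_1}$ with $C_1$ a large absolute constant, and put
$$\Lambda=d\log(1/\lambda)\le Cd\log(m/\varepsilon).$$
By Proposition 4.1, Lemma 5.1 and Markov's inequality, every $c$ outside a set of measure $\varepsilon$ has two properties:

(a) $T(c)\le Cm\log(m/\varepsilon)$;

(b) the set of $t$ with $\gamma_c(t)\in U\cap\mathcal B$ has $dt/t$-measure less than $r/(4\sqrt m)$.

Fix such a $c$, and put $\gamma=\gamma_c$ and $\Phi=F\circ\gamma$. Call a time $t$ good if $\gamma(t)$ is good. Call it *curved* if $t\ge1/32$ and $\omega(\gamma(t))\ge\omega_0$.

If $t$ is curved, Lemmas 3.1 and 2.1 show that $\gamma$ maps the interval
$$\big[t,\ t(1+r/(2\sqrt m))\big]$$
into $U$. By (b), this interval contains a good time.

The time $1/32$ is curved. Indeed $\|\gamma(1/32)\|_0\le1/16$ by Lemma 3.1. At that point $|p|=t(c^TH^{-1}c)^{1/2}<1/2$ by Lemma 2.1, so all $q_i\ge1/2$ and $\omega\ge1/2$.

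Divide $[1/32,\infty)$ into consecutive closed *cells* of logarithmic length $1/(100\sqrt m)$. Call a cell curved if it contains a curved time. The first cell is curved, and by (a) the number of curved cells is at most
$$C\sqrt m\,T(c)\le Cm^{3/2}\log(m/\varepsilon).\tag{12}$$
The other cells form maximal intervals, which we call *runs*. Each run follows a curved cell, so (12) also bounds the number of runs. It suffices to show that $\Phi$ has at most $C\Lambda$ zeros in $(0,1/32]$, in each curved cell and in each run.

*The initial arc.* Choose a good time $t^*\in[1/32,1/30]$. The disc of center $t^*$ and radius $1/12$ lies in $|t|<1/8$. By Lemma 3.1 at time $0$ and Lemma 2.1, $\Phi$ is holomorphic there and $|\Phi|\le M(\gamma(t^*))\le e^\Lambda|\Phi(t^*)|$. By Jensen's formula, the concentric disc of half the radius contains at most $\Lambda/\log2$ zeros. This smaller disc contains $(0,1/32]$.

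*A curved cell.* There is a good time $t^*$ such that the cell lies in
$$|t/t^*-1|\le\frac1{40\sqrt m}.\tag{13}$$
By Lemma 3.1, $\Phi$ is holomorphic on the disc $|t/t^*-1|<1/(8\sqrt m)$ and bounded there by $e^\Lambda|\Phi(t^*)|$. Jensen's formula again gives at most $\Lambda/\log2$ zeros.

*A run.* Let its endpoints be $t_1<t_2\le\infty$. We have no bound on $t_2/t_1$, and we will use estimates only at the two ends. Lemma 3.2 applies at every time of the run. Two of the resulting annuli that overlap do so in an annulus meeting the positive real axis, so the extensions agree. Thus $\Phi$ is holomorphic on $t_1/4<|t|<4t_2$.

Let $J(\rho)$ be the mean of $\log|\Phi|$ on the circle $|t|=\rho$. By Jensen's formula for an annulus, $J$ is a convex piecewise linear function of $\log\rho$. Its slope increases at $\rho$ by the number of zeros on that circle.

Let $t_j$ be a finite endpoint. It belongs to a curved cell, so (13) holds at $t=t_j$ for some good $t^*$. By Lemma 3.1, $\|\gamma(t_j)-\gamma(t^*)\|_{\gamma(t^*)}\le1/20$. Lemmas 3.2 and 2.1 then show that the subharmonic function
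$$\chi(\zeta)=\log|\Phi(\zeta t_j)|-\log M(\gamma(t^*))$$
is nonpositive on $1/4<|\zeta|<4$. At the point $\zeta_0=t^*/t_j\in[0.9,1.1]$ it is at least $-\Lambda$.

Consider the two annuli $1/2<|\zeta|<2$ and $1/3<|\zeta|<3$. For each of them, $\chi(\zeta_0)$ is at most the integral of $\chi$ against harmonic measure at $\zeta_0$. That measure has density at least $1/C$ on both boundary circles. Since $\chi\le0$, its means on the circles of radii $1/3$, $1/2$, $2$ and $3$ all lie in $[-C\Lambda,0]$.

Hence the chord of $J$ between $t_1/3$ and $t_1/2$ has slope at least $-C\Lambda$. If $t_2<\infty$, the chord between $2t_2$ and $3t_2$ has slope at most $C\Lambda$. If $t_2=\infty$, then $\gamma$ is bounded on $|t|\ge t_1$ by Lemma 3.2 and (1). In that case $J$ is bounded above at infinity, so all its slopes are nonpositive. In both cases the slope increases by at most $C\Lambda$ over $t_1/2<\rho<2t_2$. This bounds the number of zeros in the run. $\blacksquare$

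## 6. Total Curvature

Fix any inner product on $\mathbb R^n$. The total curvature $K(c)$ of $\gamma_c$ is the length of the curve traced by its unit tangent vector. By Crofton's formula on the sphere (see [Milnor, 1950]),
$$K(c)=\pi\,\mathbb E_u\,\#\{t>0:u(\gamma_c'(t))=0\},\tag{14}$$
where $u$ is a uniformly distributed linear form of norm one for this inner product.

**Theorem 6.1.** *Let $\mathcal P$ be a compact polytope given by $m$ strictly feasible inequalities, and let $\mathbb P$ be the measure of Definition 2.1. For every inner product on $\mathbb R^n$ and every $0<\varepsilon<1$,*
$$\mathbb P\{K(c)>C\,m^{5/2}\log^2(m/\varepsilon)\}\le\varepsilon.$$
*The mean of $K$ is at most $Cm^{5/2}\log^2m$.*

*Proof.* For $u\ne0$ put $F_u=u\circ V$, with $V$ as in Proposition 2.1. This polynomial has degree less than $2m$. It is nonzero because $N(x)=-x+O(|x|^2)$ at the center. Its zeros on $\gamma_c$ are those of $u(\gamma_c')$, so (14) gives $K(c)\le\pi\mathbb E_uZ_{F_u}(c)$.

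Integrating the tail bound of Theorem 5.1, we get for every $k\ge1$
$$\|Z_{F_u}\|_{L^k(\mathbb P)}\le Cm^{5/2}(\log m+k)^2,$$
uniformly in $u$. By Minkowski's integral inequality, $K$ satisfies a bound of the same form. The case $k=1$ bounds the mean. For the tail, take $k=\max(1,\log(1/\varepsilon))$ and use $\mathbb P\{K>e\|K\|_{L^k}\}\le e^{-k}$. $\blacksquare$

Since $\varepsilon$ enters only through its logarithm, the theorem passes to other ways of choosing the orbit. Recall that the norm of an objective is $|c|=(c^TH(x_{\mathcal P})^{-1}c)^{1/2}$.

**Corollary 6.1.** *Under the hypotheses of Theorem 6.1, each of the following holds with probability at least $1-\varepsilon$.*

(i) *If $x$ is uniformly distributed in $\mathcal P$, the central path through $x$ has total curvature at most $Cm^{5/2}n^2\log^2(m/\varepsilon)$.*

(ii) *If $|c_0|=1$, $0<\rho\le1$ and $c$ is uniformly distributed in the ball $|c-c_0|\le\rho$, then*
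$$K(c)\le Cm^{5/2}\big(n\log(2/\rho)+\log(m/\varepsilon)\big)^2.$$

*Proof.* Let $S$ be the exceptional set of Theorem 6.1 for a parameter $\varepsilon'$.

For (i) put $\eta=\varepsilon/(2n)$. The point $x$ lies outside $(1-\eta)\mathcal P$ with probability at most $\varepsilon/2$. On $(1-\eta)\mathcal P$ we have $s_i\ge\eta$, so $|g|\le m/\eta$. The Jacobian of $g$ has absolute value at least $m^{-2n}$ by (1), and $\mathcal P$ contains the unit ball. So the probability that $x\in(1-\eta)\mathcal P$ and $g(x)/|g(x)|\in S$ is at most $(m^3/\eta)^n\varepsilon'$. Choose $\varepsilon'$ to make this equal to $\varepsilon/2$.

For (ii), the ball lies in $|c|\le2$. So $c/|c|\in S$ with probability at most $(2/\rho)^n\varepsilon'$. Choose $\varepsilon'$ to make this equal to $\varepsilon$. $\blacksquare$

*Remark 6.1.* The measure has to be tied to the polytope in some way. Total curvature is lower semicontinuous in $c$, so the objective of Allamigeon *et al.* [2018] lies in an open cone of objectives with exponential curvature. A centered Gaussian with a sufficiently elongated covariance gives that cone probability close to $1/2$.

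The exceptional set in Theorem 6.1 depends on the inner product. At the cost of a larger polynomial we can remove this dependence.

**Theorem 6.2.** *Let $\mathcal P$ and $\mathbb P$ be as in Theorem 6.1, and let $0<\varepsilon<1$. Outside a set of measure at most $\varepsilon$, every central path can be cut into at most $Cm^{5/2}n^3\log^2(m/\varepsilon)$ arcs, each of total curvature at most $\pi(n-1)$ for every inner product on $\mathbb R^n$.*

*Proof.* Let $\mathcal L$ denote differentiation along the polynomial field $V$. For linear forms $u_1,u_2,\dots$ put
$$W_l=\det(\mathcal L^ju_i)_{1\le i,j\le l}.$$
Since $\mathcal L^ju_i$ has degree at most $2mj$, the polynomial $W_l$ has degree at most $2ml^2$. Choose a sequence $u_1,\dots,u_k$ for which $W_1,\dots,W_k$ are all nonzero and which cannot be extended with this property. The forms are linearly independent, so $1\le k\le n$. Apply Theorem 5.1 to $F=W_1\cdots W_k$, of degree at most $2mn^3$, and cut each nonexceptional orbit at the zeros of $F$.

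Parametrize such an orbit as a solution of $\dot x=V(x)$, and put $\varphi_i=u_i(\dot x)$. Along the orbit, $W_l$ is the Wronskian of $\varphi_1,\dots,\varphi_l$. For any linear form $u$, the Wronskian of $\varphi_1,\dots,\varphi_k,u(\dot x)$ vanishes identically, by maximality. These functions are analytic and the $\varphi_i$ are linearly independent. So $u(\dot x)$ is a combination of the $\varphi_i$ with constant coefficients.

On an interval where none of $W_1,\dots,W_k$ vanishes, a nontrivial combination of the $\varphi_i$ has at most $k-1$ zeros [Pólya, 1922]. The forms with $u(\dot x)\equiv0$ make up a proper subspace. Formula (14), applied to one arc, now gives the bound $\pi(n-1)$ for every inner product. $\blacksquare$

## 7. Example

Dedieu and Shub end their paper with the triangle $x\ge0$, $y\ge0$, $x+y\le1$. A redundant description of the same triangle shows that the bound on the mean in Theorem 6.1 must grow at least like $\sqrt m$. The idea of bending the path with redundant inequalities comes from [Deza *et al.*, 2009].

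Let $k\ge4$, $m=2k+1$ and $0<\eta<1$. Put $\eta_i=\eta^i$ for $1\le i\le2k-2$, and $\eta_{2k-1}=\eta_{2k}=0$. Describe the triangle by
$$x+y\le1,\qquad x\ge-\eta_i\ \ (i\text{ odd}),\qquad y\ge-\eta_i\ \ (i\text{ even}).$$
Measure curvature in the Euclidean metric $(dx+dy)^2+k(dx-dy)^2$.

**Proposition 7.1.** *For each $k\ge4$ and all sufficiently small $\eta$, the $\mathbb P$-mean of the total curvature is at least $\sqrt m/C$.*

*Proof.* Fix $c$ with $c_1,c_2>0$. The first equation of the central path is
$$\sum_{i\text{ odd}}\frac1{tx+t\eta_i}=c_1+\frac1{t(1-x-y)},$$
and the second is analogous. Take $t=t_j=\eta^{-j-1/2}$, where $0\le j\le k+1$, and let $\eta\to0$.

The duality gap bound $c_1x+c_2y\le m/t$ shows that $tx$ and $ty$ stay bounded, so the right-hand side tends to $c_1$. The term $i=2k-1$ keeps $tx$ away from zero. Also $t_j\eta_i$ tends to $\infty$ for $i\le j$ and to $0$ for $i>j$. Hence
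$$t_j\gamma_c(t_j)\longrightarrow v_j=(a_j/c_1,\ a'_j/c_2),$$
where $a_j$ and $a'_j$ count the odd and the even indices greater than $j$. These pairs are $(k,k),(k-1,k),(k-1,k-1),\dots$ For $j\le k$, the chord $\gamma_c(t_j)-\gamma_c(t_{j+1})$ tends in direction to $v_j$.

In our metric, the signed angle between $v_j$ and $(1,1)$ is
$$\arctan\big(\sqrt k\tanh(\theta_j/2)\big),\qquad\theta_j=\log(a_j/a'_j)+\log(c_2/c_1).$$
For $j\le k$, the number $\log(a_j/a'_j)$ is $0$ when $j$ is even and lies in $[-4/k,-1/k]$ when $j$ is odd. Suppose that
$$c_1,c_2>0,\qquad|\log(c_2/c_1)|\le2/\sqrt k.\tag{15}$$
Then $|\theta_j|\le4/\sqrt k$. In this range the derivative of the angle with respect to $\theta$ is at least $\sqrt k/25$. So each of the $k$ turns between $v_0,\dots,v_k$ is at least $1/(25\sqrt k)$. A curve has at least the total curvature of any inscribed polygon [Milnor, 1950]. Therefore
$$\liminf_{\eta\to0}K(c)\ge\sqrt k/25.$$

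As $\eta\to0$, the analytic center tends to $(k/m,k/m)$, and $H(x_{\mathcal P})/m^2$ tends to $k^{-1}\mathrm{Id}+(1,1)^T(1,1)$. This is the covariance of
$$\xi_0(1,1)+k^{-1/2}(\xi_1,\xi_2),$$
where the $\xi_i$ are independent standard Gaussians. Such a vector satisfies (15) whenever $\xi_0\ge2$ and $|\xi_1|,|\xi_2|\le1$, an event whose probability is a positive absolute constant. The Gaussian densities converge pointwise, and Fatou's lemma completes the proof. $\blacksquare$
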